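# The Capped Hose Model Beyond Trees and Cycles: NP-Hardness and an Approximation Scheme at Bounded Degree and Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capped hose model of robust network design, traffic is limited both at each terminal and between each pair of terminals. Bosman and Olver showed that a basic case, the *masked VPN problem*, is polynomially solvable when the graph of communicating pairs is a cycle or a tree of bounded degree. We show that this does not extend to bounded degree and treewidth, unless P = NP. The masked VPN problem is strongly NP-hard even when this graph has bandwidth at most some (large) constant.

On the positive side, we give a polynomial-time approximation scheme for the capped hose model whenever the graph of communicating pairs has bounded degree and excludes a fixed minor. It rests on an exact algorithm of much wider scope. In undirected networks, single-path robust network design is polynomially solvable for any fixed number of terminals, and for any demand universe over which one can optimize efficiently. In directed networks, three terminals with hose constraints already make the problem NP-hard.

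**Keywords and phrases** robust network design, VPN problem, capped hose model, treewidth

## 1 Introduction

Robust network design (RND) [2] asks for the cheapest way to provision a network for traffic that is not known in advance. We are given an undirected graph $G=(V,E)$ with a cost per unit of capacity on each edge, a set $W$ of terminals, and a *universe* $\mathcal U$ of demand matrices. We must fix one path for each pair of terminals, and buy enough capacity that every matrix in $\mathcal U$ can be sent along these paths.

In the *hose model* [6, 10], the total demand at terminal $i$ is at most its marginal $b_i$. The resulting VPN problem is polynomially solvable, by a theorem of Goyal, Olver and Shepherd [13]. General universes are hard even to approximate [17]. Between the two lies the *capped hose model* of Fréchette, Shepherd, Thottan and Winzer [11], which adds a cap $d_{ij}$ on the demand of each pair. Its *support* is the graph $H$ on $W$ formed by the pairs with $d_{ij}>0$. If all marginals are 1 and all caps are $0$ or $\infty$, we have the *masked VPN problem*, and $H$ is called the *mask*.

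Bosman and Olver [3] asked which cases of this model are tractable. A star mask encodes Steiner tree, so large degrees make the problem APX-hard. They gave exact algorithms for masks that are cycles or trees of bounded degree. In both cases there is an optimal solution in which each terminal pays for a small tree of its own, and the trees of adjacent terminals touch. The best placement of these trees in $G$ is then found by dynamic programming. They suggested that such *embedding algorithms* may apply much more widely.

This structure is just what dynamic programming over a tree decomposition of the mask would need. It is therefore natural to expect that every mask of bounded degree and treewidth is tractable. Our main result is that this fails, even for masks that are nearly paths. A graph has *bandwidth* at most $\Delta$ if its vertices can be numbered so that adjacent vertices differ by at most $\Delta$. It then has degree at most $2\Delta$ and treewidth at most $\Delta$.

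▶ **Theorem 1.** *There is a constant $\Delta$ such that the masked VPN problem is strongly NP-hard on masks of bandwidth at most $\Delta$.*

The masks in the proof are paths with copies of one fixed graph attached. So the hardness comes neither from large degrees nor from complicated global structure in the mask. Its source is a mask of constant size that forces a terminal to pay for edges far from itself, and not for the edges in between. An overview is given in Section 3.1.

We complement this with an approximation scheme, which allows arbitrary marginals and caps.

▶ **Theorem 2.** *For fixed $\Delta$ and $r$, the RND problem in the capped hose model has a polynomial-time approximation scheme on supports that have maximum degree at most $\Delta$ and no $K_r$ minor. The network $G$ may be any undirected graph.*

This covers supports of bounded degree that are planar or have bounded treewidth. Unless P = NP, Theorem 1 rules out a fully polynomial scheme, and the star shows that the degree bound cannot be dropped.

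The scheme solves pieces of constant size exactly. To our knowledge, no polynomial algorithm was known even for such pieces. We give one that does not use the hose constraints at all.

▶ **Theorem 3.** *Consider an RND instance on an undirected graph with $n$ vertices, with $k$ communicating pairs and an arbitrary universe $\mathcal U$. There is an optimal solution whose paths form a graph of treewidth $O(k^2)$ once the edges of cost zero are contracted. Given the maximum total demand under $\mathcal U$ of each subset of pairs, an optimal solution can be found in time $(2^kn)^{O(k^2)}$ times a polynomial in the input length.*

Thus, for a fixed number of terminals, every universe is solved by an embedding algorithm, provided that we embed graphs of bounded treewidth and not only trees.

Theorem 3 resembles the result of Feldman and Ruhl [8] on directed Steiner network with a fixed number of pairs. Our plan of bounding the treewidth and then using dynamic programming follows the treatment of that problem by Feldmann and Marx [9]. Unlike their result, ours depends on the network being undirected.

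▶ **Theorem 4.** *In directed networks, with costs given in binary, the RND problem is NP-hard for three terminals, demands $D_{12},D_{23},D_{31}$, and hose constraints with marginals $(2,3,2)$.*

Theorem 1 is proved in Section 3, and the other three theorems in Section 4.

## 2 Problem definition and preliminaries

Let $c:E\to\mathbb Q_{\ge0}$ be the edge costs. For a set $S$ of communicating pairs, define
$$f(S)=\max_{D\in\mathcal U}\sum_{p\in S}D_p .$$
This function is monotone and subadditive. A routing template chooses a path for each pair; by monotonicity we may take all paths to be simple. If $S_e$ is the set of pairs whose path uses $e$, the template costs $\sum_e c(e)f(S_e)$.

For the masked problem we use the dual viewpoint, as in [3]. It is convenient to allow positive integer marginals $b_i$, and several terminals at one vertex. Then $f(S)$ is the value of a fractional $b$-matching problem, whose dual is a fractional vertex cover problem. This gives the following equivalent formulation.

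Each terminal $i$ *buys* a vector $y_i\in[0,1]^E$. An edge $e$ is *usable* by the pair $ij\in E(H)$ if $y_i(e)+y_j(e)\ge1$. We call $y$ a *solution* if each pair is joined by a path of edges usable by it. Its cost is $\sum_i b_i\,c(y_i)$, where $c(y_i)=\sum_e c(e)y_i(e)$. There is always a half-integral optimal solution, and an integral one if $H$ is bipartite.

▶ **Observation 5.** *Replace each terminal $i$ by $b_i$ copies of marginal 1, each attached to the location of $i$ by its own edge of cost zero. Join all copies of $i$ to all copies of $j$ in the mask whenever $ij\in E(H)$. The optimal cost is unchanged.*

**Proof.** In one direction, give each copy of $i$ the vector $y_i$. In the other, give $i$ the vector of its cheapest copy. ◀

We will also use a variant with *free endpoints*. Here terminals have no location. Each pair $ij\in E(H)$ comes with two specified vertices, and these must be joined by a path of edges usable by $ij$.

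## 3 The bounded bandwidth case

### 3.1 Overview

We first show that with free endpoints, the problem is NP-hard even if the mask is a path. Each pair is routed along a staircase of a grid, and shares edges alternately with the pair before it and the pair after it. In this way the pairs knit together a two-dimensional structure.

We then simulate free endpoints. Suppose that terminal $t$ is made to buy a long edge leading from a point near its neighbour $t'$ to some chosen vertex. The pair $tt'$ can use this edge at no extra cost, so it effectively starts from the chosen vertex. The difficulty is that $t$ must buy this edge without buying a connection to it. We arrange this with a gadget of constant size, the *core*, whose optimal solutions have exactly this kind of disconnected purchase.

### 3.2 Free endpoints

▶ **Lemma 6.** *The masked VPN problem with free endpoints is NP-hard when the mask is a path, all marginals are 1, and the costs are polynomially bounded positive integers.*

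**Proof.** We reduce from 3-colouring a graph on $\{1,\dots,n\}$, using the usual grid encoding (cf. [16]).

The *inner cells* are the points $(i,j)\in\{1,\dots,n\}^2$. A *value* for $(i,j)$ is an ordered pair of colours, which must be equal if $i=j$ and different if $i$ and $j$ are adjacent. Values for $(i,j)$ and $(i,j+1)$ are *compatible* if their first colours agree. Values for $(i,j)$ and $(i+1,j)$ are compatible if their second colours agree. The graph is 3-colourable exactly when compatible values can be chosen for all inner cells.

Add *frame cells* $(0,j),(n+1,j),(i,0),(i,n+1)$ for $1\le i,j\le n$. Each has a single value, compatible with everything. Let $\Gamma$ be the graph that joins each inner cell to its four neighbours; it has $2n(n+1)$ edges. The *column* of $(i,j)$ is $i+j$, and its *row* is $i-j$.

For $1\le t\le 2n$, the edges of $\Gamma$ between columns $t$ and $t+1$ form a path $\Sigma_t$ between two frame cells, along which the row is strictly monotone. Likewise, for $-n\le r<n$, the edges between rows $r$ and $r+1$ form a path $\Xi_r$ between two frame cells, along which the column is strictly monotone.

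The network $K$ is built as follows.

- For each value of each inner cell there is a *rung*: an edge of cost $\Lambda=2n(n+1)+1$, with a bottom and a top vertex.
- Each frame cell is a single vertex, which serves as its own bottom and top.
- For each edge $zz'$ of $\Xi_r$ with $z$ in row $r$, and each pair of compatible values, a *link* of cost 1 joins the top of the value of $z$ to the bottom of the value of $z'$.

Vertices inherit the column of their cell. Deleting the rungs splits $K$ into vertex-disjoint parts $K_r$, where $K_r$ contains the links arising from $\Xi_r$. The rungs of row $r$ join $K_{r-1}$ to $K_r$.

The mask is the path on $1,\dots,2n+1$. The endpoints of the pair $\{t,t+1\}$ are the two ends of $\Sigma_t$. We claim that the graph is 3-colourable if and only if there is a solution of cost at most
$$T=\Lambda n^2+2n(n+1).$$

Given compatible values, let terminal $t$ buy the chosen rungs in column $t$ and the corresponding links along $\Sigma_t$. This is a solution of cost $T$.

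Conversely, take an integral solution of cost at most $T$. A *purchase* is a terminal together with an edge that it buys. There are at most $n^2$ purchases of rungs.

Suppose that the inner cells of row $r$ lie in columns $a,a+2,\dots,a'$. Each of the pairs $\{a-1,a\},\dots,\{a',a'+1\}$ has its endpoints separated by the rungs of row $r$. So the terminals that buy a rung in this row form a vertex cover of the path $a-1,\dots,a'+1$. The unique minimum vertex cover of this path is $\{a,a+2,\dots,a'\}$.

Summing over the rows accounts for all $n^2$ purchases. Hence for each inner cell $z$, in column $t$ and row $r$, terminal $t$ buys exactly one rung $\rho(z)$ of row $r$, and no other rungs are bought. We do not yet know that $\rho(z)$ belongs to the cell $z$. For a frame cell, put $\rho(z)=z$.

The only rungs usable by $\{t,t+1\}$ are the $\rho(z)$ for inner cells $z$ of $\Sigma_t$, and its path must traverse them in order. So for each edge $zz'$ of $\Sigma_t\cap\Xi_r$ with $z$ in row $r$, this path has a piece in $K_r$ from the top of $\rho(z)$ to the bottom of $\rho(z')$. The piece contains at least one link.

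Fix $r$ and concatenate these pieces along $\Xi_r$. They belong to distinct pairs, and they form a walk in $K_r$ between the two ends of $\Xi_r$. Every link joins consecutive columns. The walk therefore crosses each of the $|E(\Xi_r)|$ gaps between consecutive columns of $K_r$ an odd number of times.

Over all $r$ there are $2n(n+1)$ gaps, and at most that many purchases of links. So each gap has exactly one purchase. The purchased link is usable by at most two pairs, and each of them uses it at most once. Hence each gap is crossed exactly once.

The walk thus has $|E(\Xi_r)|$ links and is monotone in the column, and each piece is a single link. It follows that each $\rho(z)$ is a rung of the cell $z$, and that the corresponding values are compatible. ◀

### 3.3 The core

Fix $\theta=18$ and $\kappa=(24\theta+1)(18\theta+1)$. We write $N(i)$ for the neighbourhood of a vertex $i$, and $N[I]$ for a set $I$ together with all its neighbours.

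▶ **Lemma 7.** *There is a nonempty graph $B$ of girth at least 7 in which $|N[I]|>\kappa|I|$ for every nonempty independent set $I$.*

**Proof.** By a theorem of Erdős [7], there is a graph $B$ of girth at least 7 whose independence number satisfies $\alpha(B)<|V(B)|/\kappa$. Take one with as few vertices as possible. If $|N[I]|\le\kappa|I|$ for a nonempty independent set $I$, then $B'=B-N[I]$ satisfies
$$0\le\alpha(B')\le\alpha(B)-|I|<|V(B')|/\kappa .$$
This contradicts minimality. ◀

The *core network* $C$ has vertices $r_i,u_i,v_i$ for each $i\in V(B)$; we call $i$ their *index*. Its edges are $u_iv_i$ for each $i\in V(B)$, and $v_iv_j$, $r_iu_j$, $r_ju_i$ for each $ij\in E(B)$. All edges cost $\theta$. The pattern is adapted from the doubled graphs that Kriesell and Mohr [15] use to show that Kempe chains need not give rooted minors.

Consider a path between two vertices of type $r$ or $u$. If it avoids the $v$-vertices, it alternates between the two types, and its indices form a walk in $B$. Otherwise it contains at least two $v$-vertices. Since $B$ has girth at least 7, we obtain the last two of the following facts; the first is immediate.

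- **(C1)** The shortest $v_i$–$r_i$ paths are the paths $v_iv_ju_jr_i$ with $j\in N(i)$. They cost $3\theta$.
- **(C2)** The distance from $u_i$ to $r_i$ is $4\theta$.
- **(C3)** For $ij\in E(B)$, the shortest $r_i$–$r_j$ paths cost $5\theta$ and have the form $r_iu_av_av_{a'}u_{a'}r_j$, where $a\in N(i)$, $a'\in N(j)$ and $aa'\in E(B)$. As $B$ has no 4-cycle, $a=j$ or $a'=i$.

Let $\mu=4\theta+4$ and $M=\mu(6\theta|V(B)|+1)$. The *core terminals* are:

- a terminal $p_i$ at $u_i$, of marginal $\mu$, for each $i\in V(B)$;
- a terminal $q_{ij}$ at $r_i$, of marginal $M$, for each $i\in V(B)$ and $j\in N(i)$.

The mask has the edges $q_{ij}q_{ji}$ and $p_iq_{ij}$.

In a *canonical solution*, $q_{ij}$ and $q_{ji}$ divide the edges of the path $r_iu_jv_jv_iu_ir_j$ between them, with $q_{ij}$ buying $u_iv_i$ and $q_{ji}$ buying $u_jv_j$. Each $p_i$ buys a shortest $v_i$–$r_i$ path. Note that $p_i$ buys no edge at its own location. The cost is
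$$c_{\rm core}=5\theta M|E(B)|+3\theta\mu|V(B)|.$$

We say that $C$ is *convex* in a larger network if every shortest path between two vertices of $C$ lies in $C$. Facts (C1)–(C3) then hold in the larger network too.

▶ **Lemma 8 (Core Lemma).** *Let $C$ be convex in a network with positive integer costs, and let $y$ be a half-integral solution for the core terminals in this network. Then either $y$ costs at least $c_{\rm core}+\mu/2$, or it costs exactly $c_{\rm core}$ and each $y_{p_i}$ is the indicator vector of a shortest $v_i$–$r_i$ path.*

**Proof.** The cost of $y$ is a multiple of $\mu/2$, so we may assume that it is at most $c_{\rm core}$.

For each $ij\in E(B)$, the vector $y_{q_{ij}}+y_{q_{ji}}$ costs at least $5\theta$. Any excess would add at least $M/2>3\theta\mu|V(B)|$ to the total, which is impossible. So this vector is the indicator of a shortest $r_i$–$r_j$ path $Q_{ij}$. Writing $y_i$ for $y_{p_i}$, we also have
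$$\sum_i c(y_i)\le3\theta|V(B)|.\tag{1}$$

Call $i$ *standard* if $y_i$ is the indicator of a shortest $v_i$–$r_i$ path. Call it *expensive* if $c(y_i)>3\theta$, in which case $c(y_i)\ge3\theta+\frac12$. Let $Z$ be the set of all other $i$. By (1), it suffices to show that $Z$ is empty.

For $j\in N(i)$, let $U_{ij}$ be the set of vertices of $C$ with index in $N[j]\setminus\{i\}$. For fixed $i$ these sets are disjoint, by the girth of $B$. Say that $i$ *touches* $j$ if $y_i$ is positive on an edge incident to $U_{ij}$. If $i\in Z$, then $y_i$ is positive on at most $6\theta$ edges, so $i$ touches at most $12\theta$ of its neighbours.

*Claim. Let $i\in Z$, let $j\in N(i)$ be untouched by $i$, and write $Q_{ij}=r_iu_av_av_{a'}u_{a'}r_j$. Then $a'=i$. If also $a=j$, then $y_{q_{ij}}=1$ on both $u_jv_j$ and $v_jv_i$.*

To prove the claim, let $R$ be a $u_i$–$r_i$ path usable by $p_iq_{ij}$. We have $y_i=1$ on all edges of $R$ outside $Q_{ij}$. So $R$ contains an edge of $Q_{ij}$ other than $u_iv_i$; otherwise $i$ would be standard or expensive, by (C1) and (C2). Moreover, every edge of $R$ incident to $U_{ij}$ lies in $Q_{ij}$ and has $y_{q_{ij}}=1$.

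Suppose $a'\ne i$. Then $a=j$, and all vertices of $Q_{ij}$ except $r_i$ lie in $U_{ij}$. The path $R$ starts outside $U_{ij}$, and could enter it only from its own last vertex $r_i$. So it uses no edge of $Q_{ij}$, a contradiction.

Now suppose $a'=i$ and $a=j$. The vertex $r_j\in U_{ij}$ has at most one usable edge, so $R$ avoids it. Hence $R$ uses an edge of the path $r_iu_jv_jv_i$. As $u_j,v_j\in U_{ij}$, it uses all three. This proves the claim.

For $i$ and $j$ as in the claim, we draw two consequences.

*First, $j$ is not standard.* Otherwise $y_j$ vanishes on all edges at $u_j$ and at $r_i$. A $u_j$–$r_j$ path usable by $p_jq_{ji}$ must then begin with an edge of $Q_{ij}$, which forces $a=j$. The edge $u_jv_j$ is not usable, because the claim gives $y_{q_{ji}}=0$ there. The edge $u_jr_i$ leads to a dead end. So no such path exists.

*Second, if $j\in Z$, then $j$ touches $i$.* Otherwise we can apply the claim in both directions. This gives $a'=i$ and $a=j$, and then $y_{q_{ij}}=y_{q_{ji}}=1$ on $v_iv_j$. But their sum on this edge is 1.

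Suppose that $Z\neq\emptyset$. By the second consequence, each edge of $B[Z]$ has an end that touches the other end. So every subgraph of $B[Z]$ has average degree at most $24\theta$, and $Z$ contains an independent set of size at least $|Z|/(24\theta+1)$. Lemma 7 gives $|N[Z]|>(18\theta+1)|Z|$.

At most $12\theta|Z|$ vertices are touched by members of $Z$. By the first consequence, all other vertices of $N[Z]\setminus Z$ are expensive. There are therefore more than $6\theta|Z|$ expensive vertices, and
$$\sum_i c(y_i)>3\theta|V(B)|-3\theta|Z|+\tfrac12\cdot6\theta|Z|=3\theta|V(B)|.$$
This contradicts (1). ◀

### 3.4 From free endpoints to terminals

Take an instance from Lemma 6, with network $K$, path mask $H$ and threshold $T$. We build an ordinary instance on a network $G$.

Start from $K$, with its costs multiplied by $\delta=1/(2T+1)$. Place each terminal $t$ of $H$ at a new vertex, also called $t$. Fix an edge $\ell\ell'$ of $B$. For each of the $2|E(H)|$ ordered pairs $h=(t,t')$ of adjacent terminals, do the following.

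1. Add a copy $C_h$ of the core, with its terminals and mask. Write $p_h,u_h,v_h,x_h$ for the copies of $p_\ell,u_\ell,v_\ell,v_{\ell'}$. Thus $x_hv_hu_h$ is a path in $C_h$.
2. Identify $v_h$ with an endpoint in $K$ of the pair $tt'$. The two orderings of the pair use its two different endpoints.
3. Add two *short* edges $tx_h$ and $u_ht'$, each of cost 1.
4. Add the edge $tp_h$ to the mask.

The edges of the cores are called *long*. The short edges form disjoint stars, one centred at each terminal $t$ of $H$. Let $A_t$ be the vertex set of the star at $t$. No edge joins two different stars.

Let $G_0$ be obtained from $G$ by shrinking $K$ to a single vertex $o$. Each $C_h$ is convex in $G_0$. Indeed, it meets the rest of $G_0$ only in $x_h$, $o$ and $u_h$. A path outside $C_h$ from $x_h$ or $u_h$ begins with a short edge. It then needs one long edge to reach $o$, and two to reach another star. So it costs strictly more than the corresponding part of $x_hv_hu_h$.

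Put $c_0=2|E(H)|\,(c_{\rm core}+\theta+2)$. In the *intended solution*, each core uses a canonical solution in which $p_h$ buys the path through $v_hx_h$. For $h=(t,t')$, terminal $t$ buys $tx_h$, $v_hu_h$ and $u_ht'$. The total cost is $c_0$.

The pair $tp_h$ can then use the path $t\,x_hv_hu_h$. The pair $tt'$ can get from $t'$ to $v_{(t,t')}$ and from $t$ to $v_{(t',t)}$, so it only lacks a path between its two endpoints in $K$. In particular, the intended solution is feasible in $G_0$.

▶ **Lemma 9.** *Every half-integral solution in $G_0$ costs at least $c_0$. If it costs exactly $c_0$, then for each terminal $t$ of $H$, the only long edges on which $y_t$ is positive are the edges $u_hv_h$ with $h=(t,t')$.*

**Proof.** Let $y$ be a cheapest half-integral solution.

Suppose that the terminals of some $C_h$, with $h=(t,t')$, pay at least $c_{\rm core}+\mu/2$. We could replace their purchases by a canonical solution, and let $t$ buy the whole path $t\,x_hv_hu_h$. This path costs $2\theta+1<\mu/2$, so the solution would improve. By Lemma 8, the terminals of each core therefore pay exactly $c_{\rm core}$, and $y_{p_h}$ is the indicator of a path in $C_h$ as in (C1). This path avoids $u_h$, and meets no star except possibly at $x_h$.

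For $h=(t,t')$, let $R_h$ be a path from $t$ to $u_h$ usable by $tp_h$. It enters $A_{t'}$ by a long edge $g_h$, and $y_t(g_h)=1$. So $t$ pays at least $\theta\deg_H(t)$ for long edges. Call $t$ *tight* if equality holds. A tight terminal buys no long edges other than its edges $g_h$, and in particular none at its own star. Any other terminal pays at least $\theta/2=9$ more.

Suppose that $t$ and $t'$ are both tight, and let $h=(t,t')$. The path $R_h$ can leave $A_t$ only at $x_h$, so
$$y_t(tx_h)=1.\tag{2}$$
Let $z_h$ be the end of $g_h$ in $A_{t'}$. For both of the pairs $tp_h$ and $tt'$, the only usable edge leaving $A_{t'}$ is $g_h$. If $z_h\ne u_h$, then $R_h$ ends with $z_ht'u_h$, and $y_t=1$ on both these edges. If $z_h=u_h$, then the path of the pair $tt'$ uses $u_ht'$. In either case,
$$y_t(u_ht')+y_{t'}(u_ht')\ge1.\tag{3}$$

Each terminal occurs in at most four ordered pairs, which have eight short edges between them. So a terminal that is not tight pays at least 9 more for long edges, and lowers the bound from (2) and (3) by at most 8. It follows that $y$ costs at least $c_0$.

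The intended solution shows that equality holds. Hence all terminals of $H$ are tight, and together they buy exactly one unit of each short edge.

Suppose $z_h\ne u_h$ for some $h=(t,t')$, so that $y_t(z_ht')=1$. Either $z_h=x_{(t',t'')}$ for some $t''$, or $z_h=u_{(t'',t')}$ for some $t''\neq t$. By (2) or (3), terminals other than $t$ already buy a unit of the edge $z_ht'$, a contradiction.

So $g_h$ is incident to $u_h$ for every $h$. If $g_h\ne u_hv_h$, its other end is the copy in $C_h$ of some $r_j$ with $j\ne\ell$. Neither $p_h$ nor $t$ buys another edge at that vertex, so $R_h$ could not pass through it. Hence $g_h=u_hv_h$. ◀

**Proof of Theorem 1.** We show that the instance on $G$ has a solution of cost at most $c_0+\delta T$ if and only if the instance on $K$ has one of cost at most $T$. For the "if" direction, add the solution on $K$ to the intended solution.

For the converse, take a half-integral solution on $G$ of cost at most $c_0+\delta T<c_0+\frac12$. Its restriction to the edges outside $K$ is a solution in $G_0$, whose cost is a multiple of $\frac12$. By Lemma 9, this cost is exactly $c_0$.

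The same lemma shows that a pair $tt'$ of $H$ has at most four usable long edges. They lead from $K$ to distinct stars, because $H$ is a path. So the path of this pair enters $K$ at $v_{(t',t)}$, and stays in $K$ until it leaves at $v_{(t,t')}$. The restrictions of the vectors $y_t$ to $K$ thus solve the instance with free endpoints, at unscaled cost at most $T$.

Finally, apply Observation 5 to make all marginals 1, and multiply all costs by $2T+1$. The costs become polynomially bounded integers. For each terminal $t$ of $H$, form a block consisting of $t$ and all terminals arising from the cores $C_{(t,t')}$. The blocks have size bounded by an absolute constant. Every edge of the mask lies within one block or joins consecutive blocks, so the bandwidth is bounded. ◀

## 4 The case of few terminals, and an approximation scheme

### 4.1 Structure of optimal solutions

Number the communicating pairs $1,\dots,k$, and write $f_p=f(\{p\})$. We contract all edges of cost zero. We then discard the pairs whose endpoints coincide and those with $f_p=0$, since they contribute nothing to the cost. Order the remaining pairs so that $f_1\le\dots\le f_k$.

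Fix an optimal template, and let $F$ be the union of its paths. The next lemma uses the local replacement argument familiar from density bounds for minimal networks, arranged so that the bound does not depend on $f$.

▶ **Lemma 10.** *If any two vertices of $X\subseteq V$ are at distance at most $L$ in $G$, then the edges of $F$ with both ends in $X$ have total cost at most $kL$.*

**Proof.** Let $\lambda_p$ be the total cost of those edges $e$ of $F$ inside $X$ for which $\max S_e=p$.

Fix $j$. For each $p\le j$ whose path meets $X$, delete the part of that path between its first and last vertex in $X$. Every edge inside $X$ with $\max S_e\le j$ is now unused. By monotonicity, we save at least $\sum_{p\le j}f_p\lambda_p$. Now reconnect each broken path by a shortest path. By subadditivity, this costs at most $\sum_{p\le j}f_pL$. As the template was optimal,
$$\sum_{p\le j}f_p(\lambda_p-L)\le0\qquad\text{for each }j .$$
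Multiply the $j$-th inequality by $1/f_j-1/f_{j+1}\ge0$, reading $1/f_{k+1}$ as $0$. Summing over $j$ gives $\sum_p(\lambda_p-L)\le0$. ◀

We use the following theorem of Campbell et al. [4, Theorem 1]. Let $\gamma\ge1$, and suppose that for every positive integer $r$, every subgraph of radius at most $r$ of a given graph has at most $\gamma r$ vertices. Then the graph has treewidth at most $49\gamma^2+30\gamma$.

▶ **Lemma 11.** *The graph $F$ has treewidth at most $w:=49(2k+1)^2+30(2k+1)$.*

**Proof.** Scale the costs to integers, and subdivide each edge into edges of cost 1. The template remains optimal. By Lemma 10, a subgraph of radius at most $r$ of the subdivided $F$ has at most $2kr$ edges, and hence at most $(2k+1)r$ vertices. So the subdivided graph has treewidth at most $w$, and $F$ is a minor of it. ◀

### 4.2 Finding an optimal embedding

The algorithm extends that of Dreyfus and Wagner [5]. As in [3], parity is used to certify connectivity.

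**Proof of Theorem 3.** Identify sets of pairs with vectors in $\mathbb F_2^k$. A *cable* consists of an edge $e$ and a set $S$ of pairs, and costs $c(e)f(S)$. Its *boundary* is the map $V\to\mathbb F_2^k$ that equals $S$ at both ends of $e$ and is zero elsewhere. Let $\beta^*$ be the map whose $p$-th coordinate is 1 exactly at the two endpoints of pair $p$.

Suppose that the boundaries of a list of cables sum to $\beta^*$. The cables containing $p$ form a multigraph whose vertices of odd degree are the endpoints of $p$, so they contain a path for $p$. By monotonicity and subadditivity, the resulting template costs no more than the cables do.

Call a map $V\to\mathbb F_2^k$ *small* if it is nonzero on at most $w+2k+1$ vertices. There are $(2^kn)^{O(k^2)}$ small maps. For small $\beta$, let $\zeta_1(\beta)$ be the least cost of a cable with boundary $\beta$, or $\infty$ if there is none. For $2\le m\le|E|$, let
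$$\zeta_m(\beta)=\min\big\{\zeta_{m'}(\beta')+\zeta_{m-m'}(\beta''):\ 1\le m'<m,\ \ \beta',\beta''\text{ small},\ \ \beta'+\beta''=\beta\big\}.$$
The algorithm returns the template obtained from a list of cables attaining $\min_m\zeta_m(\beta^*)$. This takes the stated time.

It remains to show that this minimum is at most the optimal cost. The cables $(e,S_e)$ for $e\in E(F)$ have exactly the optimal cost, and their boundaries sum to $\beta^*$.

Branchwidth is at most treewidth plus one [18]. So by Lemma 11, there is a rooted binary tree whose leaves are the edges of $F$, with the following property. For each node, at most $w+1$ vertices are incident both to an edge below that node and to an edge not below it. At every other vertex, the sum of the boundaries of the cables below the node is zero or agrees with $\beta^*$. This sum is therefore small. Applying the recurrence up the tree gives the required bound. ◀

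### 4.3 The approximation scheme

We use the decomposition of Klein, Plotkin and Rao [14]. For each $r$ there is a constant $\alpha_r$ with the following property. Given a $K_r$-minor-free graph with nonnegative edge weights, and $0<\eta<1$, one can find in polynomial time a set of edges carrying at most an $\eta$ fraction of the total weight, such that any two vertices still connected after its removal are at most $\alpha_r/\eta$ edges apart in the original graph. We apply this to the support, in the manner of Baker [1].

**Proof of Theorem 2.** In the capped hose model, $f$ can be evaluated by linear programming. Also, $f(S\cup S')=f(S)+f(S')$ whenever $S$ and $S'$ involve disjoint sets of terminals.

Give each pair $p\in E(H)$ the weight $\omega(p)$ equal to $f_p$ times the distance in $G$ between its terminals. By the additivity just noted, every matching in $H$ has weight at most $\mathrm{OPT}$. By Vizing's theorem, $\omega(E(H))\le(\Delta+1)\mathrm{OPT}$.

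Given $0<\epsilon<1$, apply the decomposition to $H$ with $\eta=\epsilon/(\Delta+1)$. Route the removed pairs along shortest paths, at total cost at most $\epsilon\cdot\mathrm{OPT}$.

Each remaining component has a number of pairs bounded in terms of $\Delta$, $r$ and $\epsilon$. Solve each one exactly, using Theorem 3. The components have disjoint terminal sets, so by additivity their optimal costs sum to at most $\mathrm{OPT}$. By subadditivity, the combined template costs at most $(1+\epsilon)\mathrm{OPT}$. ◀

### 4.4 Directed networks

Here paths are directed and capacity is bought on arcs.

**Proof of Theorem 4.** Write $P_{12},P_{23},P_{31}$ for the three paths. An arc used by all three needs capacity $7/2$. An arc used by exactly $P_{12}$ and $P_{23}$ needs capacity 3. Every other used arc needs capacity 2.

We reduce from the path problem with forbidden pairs [12]. Its input is a digraph $J$ on vertices $\sigma,\tau$ and $(i,x)$, for $1\le i\le N$ and $x\in\{0,1\}$. The question is whether some $\sigma$–$\tau$ path contains at most one vertex of each *level* $\{(i,0),(i,1)\}$. The problem is NP-hard in this form. Indeed, overlapping forbidden pairs can be separated by expanding vertices into directed paths, and unpaired vertices can be given isolated partners. We may assume that $\sigma\tau$ is not an arc and that the vertices of level $N$ are isolated.

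Let $L_i=N\cdot10^{N+1-i}$. The network has the following arcs.

- For each $z=(i,x)$, a *first arc* $a_zm_z$ and a *second arc* $m_zb_z$, both of cost $L_i$.
- For $1\le i<N$, a *separator* $g_ih_i$ of cost 1. Terminal 1 is $h_0$, terminal 2 is $g_N=h_N$, and terminal 3 is $g_0$.
- For each $z=(i,x)$, the arcs $h_{i-1}a_z$, $m_zg_i$, $h_im_z$ and $b_zg_{i-1}$, of cost zero.
- For each arc $zz'$ of $J$, an arc $b_za_{z'}$ of cost zero. Here $b_\sigma$ denotes terminal 3 and $a_\tau$ denotes terminal 1.

We claim that the required path in $J$ exists if and only if there is a template of cost at most $T=4\sum_iL_i+3(N-1)$.

Given such a path, choose one vertex of each level so that all its internal vertices are chosen. Let $P_{12}$ use the first arcs of the chosen vertices in increasing order of level. Let $P_{23}$ use their second arcs in decreasing order. Both paths use every separator. Let $P_{31}$ follow the path in $J$. The cost is $T$.

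Conversely, take a template of cost at most $T$. We show by induction that $P_{12}$ uses a first arc of each level, and $P_{23}$ a second arc of each level. For level 1, this follows from the arcs leaving terminal 1 and entering terminal 3.

Suppose that it holds up to level $i$. The remaining budget is $4\sum_{j>i}L_j+3(N-1)<L_i$. So no further arc of level $i$ is used, and $P_{12}$ and $P_{23}$ share no arc of level $i$. If $i<N$, then after its first arc of level $i$, the simple path $P_{12}$ must take the separator $g_ih_i$ and then a first arc of level $i+1$. Tracing $P_{23}$ backwards, its second arc of level $i$ must likewise be preceded by $g_ih_i$, and before that by a second arc of level $i+1$. This completes the induction.

These arcs and the separators use up the entire budget. So $P_{31}$ uses no separator, and at most one first arc of each level. It cannot reach level $N$ without a separator, and so it follows a $\sigma$–$\tau$ path in $J$. This path contains at most one vertex of each level. ◀

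## 5 Conclusion

On supports of bounded degree and treewidth, the capped hose model is strongly NP-hard in general but has an approximation scheme. Embedding algorithms solve every undirected instance with a fixed number of terminals exactly. Unless P = NP, no polynomial algorithm of any kind does so for all masks of bounded bandwidth.

The constant in Theorem 1 is very large, because the core is built from a graph of high girth and small independence ratio. It would be interesting to know the least treewidth at which masks of bounded degree become hard; trees are tractable by [3]. Our results also leave open the question from [3] of whether the natural embedding algorithm is optimal on a cycle with arbitrary marginals and caps, although Theorem 2 gives an approximation scheme for that case.
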